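# Optimal Model Personalization under Pure Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that $n$ users each hold $m$ examples of their own linear regression problem in $\mathbb R^d$, with noise variance $\sigma^2$, and that their regression vectors have norm at most $B$ and lie in a common $k$-dimensional subspace. Earlier efficient algorithms for this problem give approximate user-level differential privacy, at a cost in risk that decays like $n^{-2}$. We give a polynomial-time algorithm with *pure* user-level $\varepsilon$-differential privacy. For any fixed $\eta>0$, under mild size conditions and up to an exponentially small remainder, its excess risk is

$$(1+\eta)\frac{\sigma^2k}{m}+O\!\left(\frac{B^2dk}{\varepsilon n}\right)\exp\!\left(-\Omega\Big(\frac{\varepsilon n}{d\Lambda}\Big)\right).$$

Here $\Lambda\le\infty$ bounds the leverage of a single user. The bound contains no logarithmic factor, eigengap or condition number. We prove a lower bound of the same form for every algorithm with pure joint differential privacy.

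## 1 Introduction

A user with few examples cannot fit a high-dimensional model alone. If many users' models share a low-dimensional representation, they can learn it together and fit the remaining parameters at home. The shared representation is then a function of everyone's data, and publishing it must not expose any one user.

Jain, Rush, Smith, Song and Thakurta [14] formalized this problem. Their main theorem analyzes an efficient $(\varepsilon,\delta)$-private algorithm for linear regression, and their algorithm for $\delta=0$ takes exponential time. Shen et al. [23] and Snedeker, Zhou and Bassily [24] improved the efficient bound, still with $\delta>0$ and with a privacy cost that decays polynomially in $n$. We show that a smaller risk is attainable efficiently with $\delta=0$, and that this risk is optimal for pure privacy.

### 1.1 Contributions

**Problem Setting:** User $j\in[n]$ holds $D_j=\{(x_{ij},y_{ij})\}_{i\in[m]}$, where

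$$y_{ij}=\langle x_{ij},\theta_j\rangle+w_{ij},\qquad \theta_j=U^*v_j^*,\tag{1}$$

and $U^*\in\mathbb R^{d\times k}$ has orthonormal columns. Let $M=\frac1n\sum_j\theta_j\theta_j^\top$. The *leverage* of user $j$ is $\theta_j^\top M^+\theta_j$, and $\Lambda$ is an upper bound on all leverages. The incoherence parameter of [14] is $\mu^2=\max_j\|\theta_j\|^2/(k\lambda_k(M))$, so $\Lambda=\mu^2k$ is always valid in their setting. Taking $\Lambda=\infty$ assumes nothing about the diversity of the users.

**Measure of Accuracy:** The features are isotropic, so the excess population risk of models $\hat\theta_1,\dots,\hat\theta_n$ under the squared loss is $\mathsf{Risk}=\frac1n\sum_j\|\hat\theta_j-\theta_j\|^2$.

**Theorem 1.1** (Informal version of Theorems 4.2 and 5.1). *Fix $\eta>0$. Let the data be Gaussian, $\varepsilon\le 1$, $d\ge\log n$, $m\gtrsim k+\log n$ and $\varepsilon n\gtrsim d(k+\log n)$. An efficient $\varepsilon$-differentially private algorithm achieves*

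$$\mathbb E\,\mathsf{Risk}\le(1+\eta)\frac{\sigma^2k}{m}+C\frac{B^2dk}{\varepsilon n}e^{-c\varepsilon n/(d\Lambda)}+CB^2e^{-10d}.$$

*If $m\le d/4$, $\Lambda\ge4k$ and $\sigma^2k/m\le B^2$, the first two terms are necessary under $\varepsilon$-joint differential privacy, up to constant factors and the constant in the exponent.*

**Comparison with Earlier Bounds:** Put $B=\max_j\|\theta_j\|$, $\Lambda=\mu^2k$ and $x=\varepsilon n/(\mu^2kd)$. The first two rows omit logarithms and further nonnegative terms, and the second also omits a condition number.

| Result | Privacy | Privacy term in the risk | Requires |
|---|---|---|---|
| [14, Theorem 4.2] | $(\varepsilon,\delta)$ | $B^2k^2d/x^2$ | $x\gtrsim\sqrt d$ and $m\gtrsim k^2$ |
| [24], with its initialization | $(\varepsilon,\delta)$ | $B^2k/x^2$ | $x\gtrsim\sqrt d$ |
| Theorem 4.2 | $(\varepsilon,0)$ | $B^2e^{-cx}/x$ | $\varepsilon n/d\gtrsim k+\log n$ and $m\gtrsim k+\log n$ |

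The analysis in [23] removes a factor $\sqrt d$ from the subspace error of [14]. It treats noiseless labels, and its squared error also decays like $n^{-2}$.

**Approach:** We maintain a rank-$k$ matrix $L$ such that $L+sI$ approximates $M+sI$ spectrally, and we repeatedly halve $s$. After a local regression and a change of coordinates, each halving becomes a second-moment estimation problem that needs only constant accuracy. Apart from a geometrically summable overhead, it costs $O(d\min\{\Lambda,B^2/s\}/\varepsilon)$ users. Summing these costs gives both factors of the privacy term.

### 1.2 Related Work

**Personalization Frameworks:** Non-private learning of a shared linear representation is studied in [26, 25, 21, 3]. The closest private results are [14, 23, 24]. Aliakbarpour et al. [1] compare privacy models for personalization. Our upper bound holds in the billboard model, and our lower bound holds in the more permissive joint model.

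**Privacy:** We use several known ideas.

- Ghazi et al. [9] showed that subsampling turns a one-sided privacy guarantee into pure privacy. They applied this to the repeated exponential mechanism of Gupta et al. [11], and our privacy proof follows their argument.
- Drawing eigenvectors one at a time by the exponential mechanism is due to Kapralov and Talwar [18]; see also [2].
- Wishart noise was proposed in [15]. It is not purely private by itself, and we use only a one-sided bound for it.
- Recursive private preconditioning is due to Kamath et al. [16]. Repeatedly halving a ridge parameter is familiar from spectral sparsification [17].
- Our abort step is reminiscent of propose-test-release [7], and our lower bound is a packing argument in the style of [12].

Purely private estimators for covariance matrices of bounded vectors [6] pay for the squared norm of each vector, which here grows with $d$. Chen, Sridharan and Steurer [4] obtain efficient pure privacy for other low-rank problems by sketching convex relaxations, which is a different method.

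### 1.3 Notation

We write $\|\cdot\|$ for the Euclidean or operator norm, $A^+$ for the pseudoinverse, and $\mathsf{clip}(v;B)$ for the projection of $v$ onto the ball of radius $B$. For symmetric $A$, the matrix $[A]_k$ keeps the positive parts of the $k$ largest eigenvalues and sets the rest to zero. The norm $\|Z\|_{\psi_a}$ is the infimum of $t>0$ with $\mathbb E e^{|Z/t|^a}\le2$. The positive constants $C,c$ may change between occurrences. They depend only on $\eta$ and on the constant $K$ of Assumption 4.1.

## 2 Background on Privacy

**User-level privacy:** Two inputs are neighbors if one is obtained from the other by replacing the whole data set of one user.

**Definition 2.1** ([8, 19]). An algorithm $\mathcal A$ is *$\varepsilon$-differentially private* ($\varepsilon$-DP) if $\Pr[\mathcal A(D)\in\mathcal S]\le e^\varepsilon\Pr[\mathcal A(D')\in\mathcal S]$ for all neighbors $D,D'$ and all measurable $\mathcal S$. An algorithm with one output per user is *$\varepsilon$-jointly DP* if, whenever $D_j$ is replaced, this inequality holds for the tuple of outputs of the users other than $j$.

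**Billboard model:** A server publishes the output of an $\varepsilon$-DP algorithm, and each user computes a model from that output and their own data. This implies $\varepsilon$-joint DP [13]. Throughout, $0<\varepsilon\le1$.

## 3 Model Personalization via Recursive Whitening

Algorithm 1 works through the scales $s_t=B^22^{-t}$ until it passes a target scale $s_*$ or uses up a fraction $p$ of the tickets. We call one pass through its loop an *attempt* at level $t$. Section 4 specifies the parameters, the local estimates $\tilde\theta_j$ and the subroutine.

**Algorithm 1** $\mathcal A_{\textsf{Whiten}}$

1. Give each user an independent, secret ticket $\pi_j$, uniform on $[n]$. Set $t=0$, $L_0=0$ and $\ell=0$.
2. While $s_t\ge s_*$ and $\ell+N_t\le pn$:
   - Set $J=\{j:\ell<\pi_j\le\ell+N_t\}$ and $\Sigma_t=L_t+s_tI$. Then increase $\ell$ by $N_t$.
   - Each $j\in J$ computes $\tilde\theta_j$ from $D_j$ and $L_t$, and sends $z_j=\Sigma_t^{-1/2}\tilde\theta_j$ to the server.
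   - The server runs Algorithm 2 on $(z_j)_{j\in J}$ and publishes the result.
   - Unless the result is $\bot$, it defines a matrix $\hat H$. In that case set $L_{t+1}=\Sigma_t^{1/2}[\hat H]_k\Sigma_t^{1/2}$ and increase $t$ by one.
3. Output $U^{\rm priv}=U(L_t)$.

Here $U(L)\in\mathbb R^{d\times k}$ has orthonormal columns whose span contains the range of $L$, chosen by a fixed rule. The subroutine aims to estimate $H_t=\Sigma_t^{-1/2}M\Sigma_t^{-1/2}$. The analysis rests on the invariant

$$-\tfrac12(M+s_tI)\preceq L_t-M\preceq\tfrac12(M+s_tI).\tag{2}$$

**Lemma 3.1.** *The invariant (2) holds at $t=0$. If it holds at $t$, then $\|H_t\|\le2$ and $\operatorname{tr}(QM)\le ks_t$, where $Q=I-U(L_t)U(L_t)^\top$. If in addition $\|\hat H-H_t\|\le1/12$, then it holds at $t+1$.*

*Proof.* The case $t=0$ follows from $M\preceq B^2I$. The invariant says that $\frac12(M+s_tI)\preceq\Sigma_t\preceq\frac32(M+s_tI)$, so $\|H_t\|\le2$. Since $Q\Sigma_tQ=s_tQ$, it also gives $QMQ\preceq s_tQ$, and $QMQ$ has rank at most $k$. Finally, Weyl's inequality gives $\|[\hat H]_k-H_t\|\le1/6$. Hence $\pm(L_{t+1}-M)\preceq\frac16\Sigma_t\preceq\frac14(M+s_tI)\preceq\frac12(M+s_{t+1}I)$. ∎

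## 4 Instantiating Algorithm $\mathcal A_{\textsf{Whiten}}$ with Linear Regression

**Assumption 4.1** (Used only for utility). The data follow (1). Users are independent, and each user's examples are i.i.d.

(i) The features have mean zero and identity covariance, and $\|\langle u,x_{ij}\rangle\|_{\psi_2}\le K$ for unit $u$. The noise is independent of the features, with mean zero, variance $\sigma^2$ and $\|w_{ij}\|_{\psi_2}\le K\sigma$. These distributions may differ between users.

(ii) For all $j$, $\|\theta_j\|\le B$ and $\theta_j^\top M^+\theta_j\le\Lambda$, where $B>0$ and $\Lambda\in[1,\infty]$.

(iii) $d\ge\log n$, $m\ge C_0(k+\log n)$ and $\varepsilon n\ge C_0d(k+\log n)$.

The *Gaussian model* is the case $x_{ij}\sim\mathcal N(0,I)$, $w_{ij}\sim\mathcal N(0,\sigma^2)$ studied in [14].

**Local estimates:** Let $h=\lfloor m/2\rfloor$ and $U=U(L_t)$. A user takes two disjoint blocks $(X,y)$ and $(X',y')$ of $h$ examples each, stored as rows, and computes

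$$\hat\theta=U(XU)^+y,\qquad \tilde\theta=\hat\theta+\tfrac1hX'^\top(y'-X'\hat\theta).$$

The second formula is the usual one-step bias correction.

**Parameters:** Given $\eta\in(0,1]$, set $\eta_0=\eta/20$, $\gamma=10^{-6}$, $p=\eta_0\varepsilon$, $r=\min\{d,\lceil k/\gamma\rceil\}$, and

$$s_*=\frac{\eta_0\sigma^2}{m}+B^2e^{-11d},\qquad \Lambda_t=\min\{\Lambda,2^t\},\qquad \omega_t=(k+\log n)\frac{s_*}{s_t},$$

$$\tau_t=C_2(\Lambda_t+\omega_t),\qquad N_t=\lceil C_3d\tau_t\rceil,\qquad \Gamma_t=\frac{\sigma^2}{h}\Sigma_t^{-1}.$$

The constants $C_2$, $C_3$ and $C_0$ are chosen large enough, in that order, as functions of $\eta$ and $K$.

**Theorem 4.2** (Main result). *Algorithm 1 is $\varepsilon$-DP and runs in expected polynomial time on every input. Let user $j$ output $U^{\rm priv}\mathsf{clip}\big((X_jU^{\rm priv})^+y_j;B\big)$, computed from all $m$ of their examples. Under Assumption 4.1,*

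$$\mathbb E\,\mathsf{Risk}\le(1+\eta)\frac{\sigma^2k}{m}+C\,\frac{B^2dk}{\varepsilon n}\exp\!\Big(-\frac{c\,\varepsilon n}{d\Lambda}\Big)+CB^2\chi,$$

*where $\chi=e^{-10d}+e^{-cm}\le2n^{-10}$. In the Gaussian model one can take $\chi=e^{-10d}$.*

Time is measured in real arithmetic, with exact eigendecomposition, scalar root finding, and Gaussian and uniform sampling. The proofs for this section are in Appendix A.

**Remark 1.** Consider the running example of [14], where $v_j^*\sim\mathcal N(0,I_k)$, and let $k\ge\log n$. With high probability $B^2$ and $\Lambda$ are $O(k)$. Apart from the term $\chi$, the risk is then at most $(1+2\eta)\sigma^2k/m$ once $n\ge C\frac{dk}{\varepsilon}\log(2+m/\sigma^2)$. For comparison, [14] needs $n\gtrsim k^{2.5}d^{1.5}/\varepsilon$ to guarantee constant risk.

**Remark 2.** With $\Lambda=\infty$ the privacy term is $O(B^2dk/(\varepsilon n))$ for every collection of bounded models of rank at most $k$. The bounds of [14, 24] become vacuous as $\lambda_k(M)\to0$.

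### 4.1 Private Moment Estimation

The subroutine selects directions using the unclipped vectors. Only afterwards does it check that no user has a large projection onto them. At level $t$ it is called with $(\tau,N,\Gamma)=(\tau_t,N_t,\Gamma_t)$.

**Algorithm 2** $\mathcal A_{\textsf{Moment}}$

1. Set $S=\sum_{j\in J}z_jz_j^\top-N\Gamma$.
2. For $i=1,\dots,r$, draw $u_i$ from the unit sphere of $\{u_1,\dots,u_{i-1}\}^\perp$ with density proportional to $\exp(u^\top Su/\tau)$. Set $Y=[u_1|\cdots|u_r]$.
3. If $\|Y^\top z_j\|^2>\tau$ for some $j\in J$, return $\bot$. Otherwise return $\bot$ with probability $1/2$.
4. Draw $G\in\mathbb R^{r\times(r+1)}$ with independent standard normal entries. Return $Y$ and $O=Y^\top SY+\tau GG^\top$, which define $\hat H=YOY^\top/N$.

**Lemma 4.3** (Privacy guarantee). *Let $P_D$ be the law of everything Algorithm 1 publishes on input $D$. For each $j$ there is a law $P_{-j}$, not depending on $D_j$, such that*

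$$(1-p)P_{-j}\le P_D\le(1+4p)P_{-j}.\tag{3}$$

*In particular, Algorithm 1 is $\varepsilon$-DP.*

**Lemma 4.4** (Accuracy). *Fix the vectors $z_j$, and let $N\ge\tau d/\gamma$. Let $H\succeq0$ have rank at most $k$ and norm at most $2$. Suppose that some $J'\subseteq J$ satisfies*

$$|J\setminus J'|\le d,\qquad\Big\|\frac1N\sum_{j\in J'}z_jz_j^\top-\Gamma-H\Big\|\le\gamma.\tag{4}$$

*Then Algorithm 2 returns an estimate with $\|\hat H-H\|>1/12$ with probability at most $2e^{-20d}$.*

**Lemma 4.5** (Probability of an answer). *Let $|J|\le n$ and $z_j=a_j+\xi_j$, where the $a_j$ are fixed and $\|a_j\|^2\le\tau/4$. Let $\mathcal E_j$ be events such that the pairs $(\xi_j,1_{\mathcal E_j})$ are independent and $\sum_j\Pr[\mathcal E_j^c]\le1/4$. Suppose that for all $j$ and $u$,*

$$\mathbb E\big[e^{\langle u,\xi_j\rangle}1_{\mathcal E_j}\big]\le e^{\nu\|u\|^2/2},\qquad\text{where }\nu=\frac{\tau}{32(r+\log 8n)}.$$

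*Then Algorithm 2 returns an estimate with probability at least $1/4$.*

### 4.2 Convergence

Under (2), the part of $\theta_j$ that the current embedding misses shrinks with $s_t$. This keeps the noise in $z_j$ under control, even though whitening magnifies some directions by $s_t^{-1/2}$.

**Lemma 4.6** (One attempt). *Under Assumption 4.1 there is an event $\mathcal T$, determined by the tickets, with $\Pr[\mathcal T^c]\le e^{-10d}/2$ and the following property. Condition on any tickets in $\mathcal T$ and on any history after which an attempt starts at level $t$ with (2) true. Then the attempt returns an estimate with probability at least $1/4$. It returns one with $\|\hat H-H_t\|>1/12$ with probability at most $4e^{-20d}$.*

**Lemma 4.7** (Quality of the embedding). *Under Assumption 4.1, with $Q=I-U^{\rm priv}(U^{\rm priv})^\top$,*

$$\mathbb E\operatorname{tr}(QM)\le2ks_*+C\frac{B^2dk}{\varepsilon n}e^{-c\varepsilon n/(d\Lambda)}+B^2e^{-10d}.$$

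## 5 A Matching Lower Bound

The next theorem allows unbounded computation and arbitrary outputs $\hat\theta_j\in\mathbb R^d$. The algorithm need not publish an embedding.

**Theorem 5.1.** *Consider the Gaussian model with $2k\le d$, $m\le d/4$, $n\ge4k$ and $\Lambda\in[4k,\infty]$. For every $\varepsilon$-jointly DP algorithm, the supremum of $\mathbb E\,\mathsf{Risk}$ over the instances satisfying Assumption 4.1(ii) is at least*

$$\max\left\{\Big(1-\frac k\Lambda-\frac kn\Big)\frac{\sigma^2k}{m+\pi^2\sigma^2k/B^2},\quad cB^2\min\Big\{1,\frac{dk}{\varepsilon n}\Big\}e^{-16\varepsilon n/(d\Lambda)}\right\},$$

*where $c$ is absolute. The hard instances also satisfy $\mu^2k\le\Lambda$.*

The proof is in Appendix B. Combining it with Theorem 4.2 for $\eta=1$ gives the minimax rate.

**Corollary 5.2.** *Let $\Phi(a)=\frac{\sigma^2k}{m}+\frac{B^2dk}{\varepsilon n}e^{-a\varepsilon n/(d\Lambda)}$. Assume the conditions of Theorem 5.1, Assumption 4.1(iii), and $\sigma^2k/m\le B^2$. Under pure privacy, in both the billboard and the joint model, the minimax risk lies between $c\,\Phi(16)$ and $C\,\Phi(c)+CB^2e^{-10d}$.*

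The first bound of Theorem 5.1 also shows that the coefficient of $\sigma^2k/m$ in Theorem 4.2 cannot be taken below $1$.

## 6 Conclusion

Pure user-level privacy allows efficient personalization with nearly the risk of users who know the shared subspace. Once $n$ exceeds $d\Lambda/\varepsilon$, every further $\Theta(d\Lambda/\varepsilon)$ users halve the privacy term, and no purely private algorithm can reduce it faster in the worst case.

**Limitations and Future Directions:** The algorithm uses a trusted server and isotropic features, and takes $k$, $B$, $\Lambda$ and $\sigma$ as inputs. Its constants are large, and we have not analyzed a finite-precision implementation. It stops refining the embedding once the embedding's contribution to the risk is of order $\eta\sigma^2k/m$, so we claim no optimal rate for estimating the subspace itself. The constants in the two exponents differ, and the privacy lower bound is specific to $\delta=0$.

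## A Missing Proofs from Section 4

We use the following standard facts. The first four are in [27], and the last is in [5].

- **(F1)** The unit sphere of $\mathbb R^q$ has a $1$-net of size at most $3^q$ and a $\frac14$-net of size at most $9^q$. For symmetric $A$, $\|A\|$ is at most twice the maximum of $|u^\top Au|$ over a $\frac14$-net.
- **(F2)** If the $Z_j$ are independent and $\|Z_j\|_{\psi_1}\le b_j$, then $\Pr[|\sum_j(Z_j-\mathbb EZ_j)|>a]\le2\exp(-c\min\{a^2/\sum_jb_j^2,\ a/\max_jb_j\})$.
- **(F3)** Independent centered symmetric $d\times d$ matrices with $\|Z_j\|\le b$ and $\|\sum_j\mathbb EZ_j^2\|\le v$ satisfy $\Pr[\|\sum_jZ_j\|>a]\le2d\exp(-a^2/(2v+2ab/3))$.
- **(F4)** An $h\times k$ matrix with independent, centered, isotropic, $K$-sub-Gaussian rows has least singular value at least $\sqrt h-C(\sqrt k+a)$, except with probability $2e^{-a^2}$.
- **(F5)** A standard Gaussian $r\times r'$ matrix has norm at most $\sqrt r+\sqrt{r'}+a$, except with probability $e^{-a^2/2}$.

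### A.1 Proof of Lemma 4.3

Let $f_J$ be the density of $Y$ with respect to the uniform law on orthonormal $r$-frames. Then $f_J(Y)=\prod_i\exp(u_i^\top Su_i/\tau)/Z_i$, where $Z_i$ is the average of $\exp(u^\top Su/\tau)$ over the $i$-th sphere. Adding a vector $z$ to the input adds $zz^\top$ to $S$, which cannot decrease any $Z_i$. Therefore

$$f_{J+z}(Y)\le\exp(\|Y^\top z\|^2/\tau)\,f_J(Y).\tag{5}$$

The Wishart matrix $\tau GG^\top$ has $r+1$ degrees of freedom, so its density at $A$ is proportional to $e^{-\operatorname{tr}A/(2\tau)}1[A\succeq0]$. Up to a factor depending only on $r$ and $\tau$, the density of an output $(Y,O)$ is thus

$$f_J(Y)\cdot\prod_{j\in J}1\big[\|Y^\top z_j\|^2\le\tau\big]\cdot e^{-\operatorname{tr}(O-Y^\top SY)/(2\tau)}\cdot1\big[O\succeq Y^\top SY\big].$$

After adding $z$, this is zero unless $\|Y^\top z\|^2\le\tau$. In that case the first factor grows by at most $e$, the third by at most $e^{1/2}$, and no indicator grows. The output $\bot$ has probability between $1/2$ and $1$ on every input. Since $e^{3/2}<5$, adding a vector multiplies the density or probability of every output by at most $5$.

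Now fix all tickets except $\pi_j$, and compare Algorithm 1 with the run in which user $j$ is omitted from every batch. If $\pi_j>pn$, the two runs have the same law. Otherwise, consider any sequence of published outputs. It determines the ticket intervals, and at most one of them contains $\pi_j$. The density of the sequence is a product over attempts, and only that attempt's factor differs between the runs. The density is therefore at most $5$ times its value without user $j$.

Since $\Pr[\pi_j\le pn]\le p$, averaging over the tickets proves (3), with $P_{-j}$ the law of the run without user $j$. Inputs that differ only in $D_j$ share $P_{-j}$. As $p\le\varepsilon/6$, their probability ratio is at most $(1+4p)/(1-p)\le1+\varepsilon\le e^\varepsilon$. ∎

### A.2 Proof of Lemma 4.4

Write $S/N=H+E+R$, where $\|E\|\le\gamma$ and $R=\frac1N\sum_{j\in J\setminus J'}z_jz_j^\top\succeq0$. Put $S'=S+\gamma NI$, so that $S'\succeq NH\succeq0$. Replacing $S$ by $S'$ does not change the law of $Y$.

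Let $Q_i$ be the projector onto $\{u_1,\dots,u_{i-1}\}^\perp$, and let $v$ be a unit top eigenvector of the restriction of $Q_iS'Q_i$ to that space. By (F1), the cap $\{u:\langle u,v\rangle\ge1/2\}$ has uniform measure at least $3^{-d}$. On this cap, $u^\top S'u\ge\|Q_iS'Q_i\|/4$. Hence, except with probability $r3^de^{-23d}\le e^{-20d}$, every $i$ satisfies

$$u_i^\top S'u_i\ge\tfrac14\|Q_iS'Q_i\|-23\tau d\ge\tfrac N4\|QHQ\|-23\gamma N,\qquad Q:=I-YY^\top.$$

If an estimate is returned, Step 3 ensures that $\|Y^\top RY\|\le d\tau/N\le\gamma$. Then $u_i^\top S'u_i/N\le u_i^\top Hu_i+3\gamma$. Averaging over $i$ and using $\operatorname{tr}H\le2k$ gives $\|QHQ\|\le8k/r+104\gamma$. Either $r\ge k/\gamma$ or $Q=0$, so $\|QHQ\|\le112\gamma$. It follows that

$$\|H-YY^\top HYY^\top\|\le2\|QH\|\le2\sqrt{\|QHQ\|\,\|H\|}\le30\sqrt\gamma.$$

By (F5), $\|G\|^2\le77d$ except with probability $e^{-20d}$. Outside the two exceptional events, a returned estimate satisfies $\|\hat H-H\|\le30\sqrt\gamma+2\gamma+77\gamma<1/12$. ∎

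### A.3 Proof of Lemma 4.5

Fix $j$, and let $Y'$ be the frame drawn when $z_j$ is omitted. It is independent of $(\xi_j,1_{\mathcal E_j})$. By (5),

$$\Pr\big[\|Y^\top z_j\|^2>\tau,\ \mathcal E_j\big]\le\mathbb E\Big[e^{\|Y'^\top z_j\|^2/\tau}\,1\big[\|Y'^\top z_j\|^2>\tau\big]\,1_{\mathcal E_j}\Big].$$

Put $R=\|Y'^\top\xi_j\|^2$. Then $\|Y'^\top z_j\|^2/\tau\le\frac12+2R/\tau$. The indicator therefore forces $R>\tau/4$. Since also $2R/\tau\le R/(8\nu)$, the right side is at most $e^{1/2}e^{-\tau/(32\nu)}\,\mathbb E[e^{R/(4\nu)}1_{\mathcal E_j}]$. With an independent $g\sim\mathcal N(0,I_r)$,

$$\mathbb E\big[e^{R/(4\nu)}1_{\mathcal E_j}\big]=\mathbb E\big[e^{\langle Y'g,\xi_j\rangle/\sqrt{2\nu}}1_{\mathcal E_j}\big]\le\mathbb Ee^{\|g\|^2/4}=2^{r/2}.$$

The probability is thus at most $e^{1/2}2^{r/2}e^{-r}/(8n)\le1/(4n)$. Summing over $j$ and adding $\sum_j\Pr[\mathcal E_j^c]$ shows that the check in Step 3 passes with probability at least $1/2$. The coin flip costs another factor $1/2$. ∎

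### A.4 Proof of Lemma 4.6

We begin with two lemmas about a single user.

**Lemma A.1** (Regression on a fixed embedding). *Fix $U\in\mathbb R^{d\times k}$ with orthonormal columns, and let $\rho=\|(I-UU^\top)\theta\|^2$. Given $h\ge Ck$ examples $(X,y)$, let $\hat\theta=U(XU)^+y$ and $\mathcal F=\{U^\top X^\top XU\succeq(1-\eta_0)hI\}$. Then $\Pr[\mathcal F^c]\le2e^{-ch}$ and*

$$\mathbb E\big[\|\hat\theta-\theta\|^21_{\mathcal F}\big]\le2\rho+\frac{\sigma^2k}{(1-\eta_0)^2h}.$$

*In the Gaussian model the bound holds without the indicator.*

*Proof.* The probability bound follows from (F4). Let $e_i=\langle x_i,(I-UU^\top)\theta\rangle+w_i$. On $\mathcal F$,

$$\|\hat\theta-\theta\|^2=\rho+\|(U^\top X^\top XU)^{-1}U^\top X^\top e\|^2.\tag{6}$$

The vectors $e_iU^\top x_i$ are independent and centered. By Cauchy–Schwarz, each has expected squared norm at most $\sigma^2k+Ck\rho$. So the second term contributes at most $(\sigma^2k+Ck\rho)/((1-\eta_0)^2h)$, which suffices when $h/k$ is large. In the Gaussian model $e$ is independent of $XU$, and the inverse Wishart mean gives $\mathbb E\|\hat\theta-\theta\|^2=\rho+(\rho+\sigma^2)k/(h-k-1)$. ∎

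**Lemma A.2** (One message). *Fix $L_t$, and drop the subscript $t$. Let $a=\Sigma^{-1/2}\theta$ and $\xi=z-a$. Let $\nu_\theta=C_1(\|a\|^2+\sigma^2/s)/m$ for a large constant $C_1$. There is an event $\mathcal E$, determined by the user's data, with $\Pr[\mathcal E^c]\le4e^{-cm}$ and the following properties.*

*(a) For all $u$, $\mathbb E[e^{\langle u,\xi\rangle}1_{\mathcal E}]\le e^{\nu_\theta\|u\|^2/2}$.*

*(b) For unit $u$, with $b=\langle u,a\rangle^2+\nu_\theta$,*

$$\big|\mathbb E[\langle u,z\rangle^21_{\mathcal E}]-\langle u,a\rangle^2-u^\top\Gamma u\big|\le C\Big(be^{-cm}+\frac{\|a\|^2}{m}+\frac{k\sigma^2}{m^2s}\Big).$$

*Proof.* Use the notation of Lemma A.1 for the first block. The matrix $\Sigma$ acts as $sI$ on the orthogonal complement of the span of $U$, so $\rho\le s\|a\|^2$. If $\rho+\sigma^2=0$, then $\xi=0$ on $\mathcal F$ and we take $\mathcal E=\mathcal F$. Assume from now on that $\rho+\sigma^2>0$.

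By Markov's inequality, $h$ independent variables with $\psi_2$ norm at most $\kappa$ have sum of squares at most $2h\kappa^2$, except with probability $2^he^{-2h}\le e^{-h}$. Apply this to the $e_i$ and use (6). We obtain an event $\mathcal E'\subseteq\mathcal F$, determined by the first block and of probability at least $1-3e^{-cm}$, on which $\Delta=\theta-\hat\theta$ satisfies $\|\Delta\|^2\le C(\rho+\sigma^2)$.

Condition on a first block in $\mathcal E'$. The residuals in the second block are $e_i'=\langle x_i',\Delta\rangle+w_i'$, and

$$\tilde\theta-\theta=\frac1h\sum_i(x_i'e_i'-\Delta)$$

is an average of independent centered vectors. Choose $\kappa=C\sqrt{\rho+\sigma^2}$ to bound both $\|\Delta\|$ and $\|e_i'\|_{\psi_2}$. The event $\mathcal E''=\{\sum_ie_i'^2\le2h\kappa^2\}$ fails with conditional probability at most $e^{-h}$. Set $\mathcal E=\mathcal E'\cap\mathcal E''$.

(a) For a unit vector $v$, put $V=\langle v,x'e'-\Delta\rangle$. We claim that for every real $\lambda$,

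$$\mathbb E\exp\big(\lambda V-C\lambda^2(e'^2+\kappa^2)\big)\le1.\tag{7}$$

For $|\lambda|\kappa\le c$, this holds because $V$ is centered and $\|V\|_{\psi_1}\le C\kappa$. For $|\lambda|\kappa>c$, use

$$\lambda V\le\langle v,x'\rangle^2/K^2+K^2\lambda^2e'^2/4+|\lambda|\kappa,$$

together with $\mathbb Ee^{\langle v,x'\rangle^2/K^2}\le2$ and $2e^{|\lambda|\kappa}\le e^{C\lambda^2\kappa^2}$. This proves (7).

Multiplying (7) over the block gives $\mathbb E[e^{\langle v,\tilde\theta-\theta\rangle}1_{\mathcal E''}]\le e^{C\|v\|^2\kappa^2/h}$ for every $v\in\mathbb R^d$. Take $v=\Sigma^{-1/2}u$, and use $\|v\|^2\le\|u\|^2/s$ and $\rho\le s\|a\|^2$.

(b) Still conditionally on the first block, and with $v=\Sigma^{-1/2}u$,

$$\mathbb E\langle u,z\rangle^2=\langle u,a\rangle^2+u^\top\Gamma u+\tfrac1h\operatorname{Var}\big(\langle v,x'\rangle\langle x',\Delta\rangle\big).$$

The last term is at most $C\|\Delta\|^2/(hs)$. By Lemma A.1, its expectation over $\mathcal E'$ is at most $C(\|a\|^2/m+k\sigma^2/(m^2s))$. Expanding the fourth power of the centered average gives the conditional bound $\mathbb E\langle u,z\rangle^4\le Cb^2$. By Cauchy–Schwarz, inserting $1_{\mathcal E''}$ changes the second moment by at most $Cbe^{-h/2}$. Finally, $\langle u,a\rangle^2+u^\top\Gamma u\le b$, so restricting to $\mathcal E'$ changes these two terms by at most $3be^{-cm}$. ∎

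*Proof of Lemma 4.6.*

**The tickets.** Let $T$ be the first $t$ with $s_t<s_*$. Then $T\le17d$. Fix $t<T$ and an interval of $N=N_t$ consecutive tickets in $[n]$, and let $J$ be the users holding them. Each user lies in $J$ independently with probability $N/n$.

The vectors $g_j=(M+s_tI)^{-1/2}\theta_j$ satisfy $\|g_j\|^2\le\min\{\Lambda,B^2/s_t\}=\Lambda_t$ and $\sum_jg_jg_j^\top\preceq nI$. Put $\beta=\gamma\eta_0/50$. Apply (F3) with $b=v=\Lambda_t/N$, and apply a Chernoff bound to $|J|$. For large $C_3$, except with probability $e^{-20d}$,

$$\Big\|\frac1N\sum_{j\in J}g_jg_j^\top-\frac1n\sum_{j\in[n]}g_jg_j^\top\Big\|\le\beta,\qquad\Big|\frac{|J|}N-1\Big|\le\beta.\tag{8}$$

Let $\mathcal T$ be the event that (8) holds for all such levels and intervals. There are at most $17dn\le17de^d$ pairs, so $\Pr[\mathcal T^c]\le e^{-10d}/2$.

Now condition as in the lemma, and drop the subscript $t$ from $\tau,N,\Sigma,\Gamma,H,s$. Earlier attempts used only users with smaller tickets. The data sets in the current batch are therefore independent and have their original laws. Let $a_j,\xi_j,\nu_j,\mathcal E_j$ be given by Lemma A.2. For large $C_0$ we have $\Pr[\mathcal E_j^c]\le e^{-20}/n$.

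**An estimate is returned.** By (2), $\|\Sigma^{-1/2}(M+sI)^{1/2}\|^2\le2$. Hence $\|a_j\|^2\le2\Lambda_t\le\tau/4$. Using $\sigma^2/m\le s_*/\eta_0$ and $m\ge k+\log n$, we also get

$$32\nu_j(r+\log8n)\le C\Big(\frac{\Lambda_t}m+\frac{s_*}{s}\Big)(k+\log n)\le C(\Lambda_t+\omega_t)\le\tau$$

for large $C_2$. Lemma 4.5 gives the first claim.

**The estimate is accurate.** We verify (4) for $J'=\{j\in J:\mathcal E_j\text{ holds}\}$. More than $d$ of the events fail with probability at most $(n\max_j\Pr[\mathcal E_j^c])^d\le e^{-20d}$.

By (8), $\|\frac1N\sum_Ja_ja_j^\top-H\|\le2\beta$. Also $\|\Gamma\|\le\sigma^2/(hs)\le3/\eta_0$. Therefore

$$\Big\|\frac1N\sum_{j\in J}(a_ja_j^\top+\Gamma)-H-\Gamma\Big\|\le2\beta+3\beta/\eta_0\le\gamma/10.$$

The matrix $\sum_Ja_ja_j^\top$ has norm at most $3N$ and rank at most $k$, so $\sum_J\|a_j\|^2\le3kN$.

Fix a unit vector $u$. Put $Z_j=\langle u,z_j\rangle^21_{\mathcal E_j}$ and $b_j=\langle u,a_j\rangle^2+\nu_j$. The bounds above give $b_j\le\tau$ and $\sum_Jb_j\le CN$. By Lemma A.2(b),

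$$\frac1N\sum_{j\in J}\big|\mathbb EZ_j-\langle u,a_j\rangle^2-u^\top\Gamma u\big|\le C(e^{-cm}+k/m)\le\gamma/10$$

for large $C_0$. By Lemma A.2(a), $\Pr[|\langle u,\xi_j\rangle|>y,\ \mathcal E_j]\le2e^{-y^2/(2\nu_j)}$ for $y>0$, so $\|Z_j\|_{\psi_1}\le Cb_j$. Since $\sum_Jb_j^2\le C\tau N$, (F2) gives

$$\Pr\Big[\Big|\sum_{j\in J}(Z_j-\mathbb EZ_j)\Big|>\gamma N/10\Big]\le2e^{-cN/\tau}\le e^{-23d}$$

for large $C_3$. Take a union bound over a $\frac14$-net and apply (F1). Except with probability $e^{-20d}$, the norm in (4) is at most $2\cdot3\gamma/10\le\gamma$.

Thus (4) fails with probability at most $2e^{-20d}$. Lemma 4.4, which applies by Lemma 3.1, adds at most $2e^{-20d}$. ∎

### A.5 Proof of Lemma 4.7

Let $\mathcal G$ be the event that $\mathcal T$ holds and that (2) holds at every level reached. There are at most $n\le e^d$ attempts, so Lemmas 3.1 and 4.6 give $\Pr[\mathcal G^c]\le e^{-10d}$. Let $\hat t\le T$ be the final level. Since $\operatorname{tr}(QM)\le B^2$ always, Lemma 3.1 yields

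$$\mathbb E\operatorname{tr}(QM)\le B^2e^{-10d}+ks_*+k\sum_{t<T}s_t\Pr[\mathcal G,\ \hat t=t].\tag{9}$$

Condition on tickets in $\mathcal T$. Let $A_i$ be the number of attempts at level $i$ if that level is reached with (2) true, and let $A_i=0$ otherwise. Given the history before level $i$, Lemma 4.6 shows that $A_i$ is stochastically dominated by a geometric variable of mean $4$. Its conditional moment generating function therefore satisfies $\mathbb Ee^{\lambda(A_i+1)}\le e^{10\lambda}$ for $0\le\lambda\le1/4$. This is a direct calculation at $\lambda=1/4$, and follows from Jensen's inequality for smaller $\lambda$.

For any positive nondecreasing sequence $(x_i)$ and any $W>0$, taking $\lambda=x_i/(30x_t)$ at level $i$ gives

$$\Pr\Big[\sum_{i\le t}(A_i+1)x_i>W\Big]\le\exp\Big(\frac13\sum_{i\le t}\frac{x_i}{x_t}-\frac{W}{30x_t}\Big).\tag{10}$$

If $\mathcal G$ holds and $\hat t=t<T$, the loop ran out of tickets, so $\sum_{i\le t}(A_i+1)N_i>pn$. Put $W=pn/(4C_2C_3d)$. Since $N_i\le2C_2C_3d(\Lambda_i+\omega_i)$, the event in (10) occurs either for $x_i=\omega_i$ or for $x_i=\Lambda_i$. We bound the contribution of each case to the sum in (9).

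**The sequence $\omega_i$.** Here $\sum_{i\le t}\omega_i/\omega_t\le2$, and $W\ge60(k+\log n)$ for large $C_0$. So (10) is at most $2e^{-2s_t/s_*}$. For $t<T$ the ratios $s_t/s_*$ are at least $1$ and form a geometric sequence. The contribution is at most $2s_*\sum_{i\ge0}2^ie^{-2^{i+1}}\le s_*$.

**The sequence $\Lambda_i$.** Here $\sum_{i\le t}\Lambda_i/\Lambda_t\le3+\log_2(2^t/\Lambda_t)$. So (10) is at most $3(2^t/\Lambda_t)^{1/2}e^{-W/(30\Lambda_t)}$. Using $\Lambda_t\le\Lambda$, the contribution is at most

$$3B^2e^{-W/(60\Lambda)}\Big(\sum_{t:\,2^t\le\Lambda}2^{-t}e^{-W2^{-t}/60}+\sum_{t:\,2^t>\Lambda}(2^t\Lambda)^{-1/2}e^{-W/(60\Lambda)}\Big).$$

The first sum is at most $C/W$, because $\sum_ty_te^{-y_t/60}\le C$ for $y_t=W2^{-t}$. The second is at most $(C/\Lambda)e^{-W/(60\Lambda)}\le C/W$, and it is empty if $\Lambda=\infty$.

Since $W$ is a constant multiple of $\varepsilon n/d$, substituting the two contributions into (9) proves the lemma. ∎

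### A.6 Proof of Theorem 4.2

Privacy is Lemma 4.3.

For the running time, Step 2 of Algorithm 2 samples from Bingham distributions, whose densities on the unit sphere of $\mathbb R^q$ are proportional to $e^{u^\top Au}$. The rejection sampler of [20] is exact. When optimally tuned, it accepts with probability $\Omega(q^{-1/2})$ uniformly in $A$ [22]. There are at most $nr$ such draws, and the remaining steps are polynomial-time linear algebra and elementary sampling.

For utility, fix $j$ and let $\rho_j=\|Q\theta_j\|^2$, with $Q$ as in Lemma 4.7. Let $\mathbb E_{-j}$ denote expectation when the embedding is drawn from $P_{-j}$, which makes it independent of $D_j$. Clipping does not increase the error, because $\|(U^{\rm priv})^\top\theta_j\|\le B$. It also bounds the squared error by $4B^2$. The upper bound in (3), followed by Lemma A.1 with $m$ examples, gives

$$\mathbb E\|\hat\theta_j-\theta_j\|^2\le(1+4p)\Big(2\,\mathbb E_{-j}\rho_j+\frac{\sigma^2k}{(1-\eta_0)^2m}+8B^2e^{-cm}\Big).$$

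The last term is absent in the Gaussian model. The lower bound in (3) gives $\mathbb E_{-j}\rho_j\le\mathbb E\rho_j/(1-p)$.

Average over $j$, note that $\frac1n\sum_j\rho_j=\operatorname{tr}(QM)$, and apply Lemma 4.7. We have $ks_*\le\eta_0\sigma^2k/m+B^2e^{-10d}$ and $p\le\eta_0\le1/20$. The coefficient of $\sigma^2k/m$ is therefore at most

$$(1+4\eta_0)\Big(\frac1{(1-\eta_0)^2}+\frac{4\eta_0}{1-\eta_0}\Big)\le1+12\eta_0\le1+\eta,$$

and the other terms are as stated. ∎

## B Missing Proofs from Section 5

*Proof of Theorem 5.1.* We give a prior on instances for each bound. Every instance will have rank $k$, $\|\theta_j\|\le B$ and $\lambda_k(M)\ge B^2/\Lambda$. These properties imply both Assumption 4.1(ii) and $\mu^2k\le\Lambda$. Below, $e_i$ denotes a standard basis vector.

**The statistical term.** We may assume $\sigma>0$. For each $i\le k$, give $\lceil n/\Lambda\rceil$ users the model $Be_i$. This ensures $\lambda_k(M)\ge B^2/\Lambda$ and leaves at least a fraction $1-k/\Lambda-k/n$ of the users.

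For each remaining user, draw the first $k$ coordinates independently with density $a^{-1}\cos^2(\pi y/(2a))$ on $[-a,a]$, where $a=B/\sqrt k$. Set the other coordinates to zero. For one random coordinate, given all the others, the prior has Fisher information $\pi^2/a^2$ and the data have Fisher information $m/\sigma^2$. The van Trees inequality [10] says that the Bayes squared error is at least the reciprocal of their sum. Adding over coordinates and averaging over users gives the first bound.

**The privacy term.** Let $q=d-k$, so that $q\ge d/2$ and $m\le q/2$. Put

$$g=\min\big\{\lfloor n/k\rfloor,\ \lceil\max\{2n/\Lambda,\ d/\varepsilon\}\rceil\big\}.$$

Since $\Lambda\ge4k$ and $\varepsilon\le1$,

$$g\ge\frac{2n}\Lambda,\qquad\frac{kg}n\ge\min\Big\{\frac12,\frac{dk}{\varepsilon n}\Big\},\qquad\frac{\varepsilon g}d\le\frac{2\varepsilon n}{d\Lambda}+2.\tag{11}$$

Draw $\zeta_1,\dots,\zeta_k$ independently and uniformly from the unit ball of $\mathbb R^q$. Form $k$ disjoint groups of $g$ users, and give group $i$ the model $\frac B{\sqrt2}(e_i,\zeta_i)\in\mathbb R^k\times\mathbb R^q$. All other users have model zero. The Gram matrix of the $k$ group models is at least $\frac{B^2}2I$, so $\lambda_k(M)\ge gB^2/(2n)\ge B^2/\Lambda$.

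Fix a user $j$ in group $i$. Let $\hat\zeta$ be $\sqrt2/B$ times the last $q$ coordinates of $\hat\theta_j$, and set $\alpha=\frac12\exp(-4(\varepsilon g+\log2)/d)$. Consider the experiment in which the data sets of the other $g-1$ members of group $i$ are replaced by a fixed data set. Write $\Pr'$ for probability in this experiment. Applying joint privacy $g-1$ times gives

$$\Pr[\|\hat\zeta-\zeta_i\|\le\alpha]\le e^{\varepsilon g}\,{\Pr}'[\|\hat\zeta-\zeta_i\|\le\alpha].$$

Let $X\in\mathbb R^{m\times q}$ consist of the last $q$ columns of user $j$'s design. It has rank $m$ almost surely. In the modified experiment, condition on all sources of randomness other than $\zeta_i$. Then $\hat\zeta$ is a function of $X\zeta_i$, so it is constant on each translate of $\ker X$.

Write $V_l$ for the volume of the unit ball of $\mathbb R^l$. By Fubini's theorem, the points $\zeta_i$ of the unit ball with $\|\hat\zeta-\zeta_i\|\le\alpha$ have volume at most $V_mV_{q-m}\alpha^{q-m}$. A product of two balls of radius $1/\sqrt2$ lies in the unit ball, so $V_mV_{q-m}\le2^{q/2}V_q$. Since $\alpha\le1/2$,

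$${\Pr}'[\|\hat\zeta-\zeta_i\|\le\alpha]\le2^{q/2}\alpha^{q-m}\le(2\alpha)^{q/2}\le(2\alpha)^{d/4}=\tfrac12e^{-\varepsilon g}.$$

In the original experiment, each of the $kg$ group members therefore has squared error at least $B^2\alpha^2/2$ with probability at least $1/2$. By (11),

$$\mathbb E\,\mathsf{Risk}\ge\frac{kg}{n}\cdot\frac{B^2\alpha^2}4\ge cB^2\min\Big\{1,\frac{dk}{\varepsilon n}\Big\}e^{-16\varepsilon n/(d\Lambda)}.\qquad∎$$
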